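# COVERAGE PROBABILITIES OF EMPIRICAL LIKELIHOOD REGIONS AT THE CONVEX HULL THRESHOLD FOR SYMMETRIC ESTIMATING FUNCTIONS

Claude

*Autonomous unpublished manuscript*

We study the empirical log likelihood ratio $l$ for $k$ estimating equations and $n$ observations when $k/n$ is close to $1/2$. For every centrally symmetric estimating function in general position, we prove a finite sample bound showing that $l/n$ diverges at least logarithmically as $k/n\to1/2$. For scale mixtures of independent symmetric components with bounded densities and sub-Gaussian concentration, we find the limit law of $l$, including its atom at infinity, when $n-2k$ is of order $\sqrt n$. In that setting the limit law gives a calibration that attains Tsao's coverage bound.

**1. Introduction.** An empirical likelihood ratio confidence region covers the true parameter only if the origin lies in the convex hull of the estimating function values. Tsao (2004) deduced for $k\le2$, and conjectured for all $k$, that the least upper bound on its coverage probability is

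$$b(k,n)=P\{\mathrm{Bin}(n-1,1/2)\ge k\}.$$

The required inequality for absolutely continuous distributions is a theorem of Wagner and Welzl (2001). By Wendel (1962), symmetric distributions attain it.

The bound describes the coverage at an infinite critical value. It does not say which finite critical value gives a prescribed coverage. Tsao asked for a calibration that respects the bound, and pointed to the problem of finding the behavior of $l$ as $n$ and $k$ grow together. The bound stays away from both zero and one only when $n-2k=O(\sqrt n)$. The limit theorems for the unmodified ratio that we know of require $k=o(n)$; see Hjort, McKeague and Van Keilegom (2009), Chen, Peng and Qin (2009) and the preprint arXiv:2612.22418.

We treat the range in which the bound matters. For independent symmetric components satisfying Condition A below, and $n-2k=O(\sqrt n)$, we prove that the coverage probability at critical value $r$ is

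$$\Phi\Big(\frac{n-2k-ne^{-r/n}/\pi}{\sqrt n}\Big)+o(1),$$

uniformly in $r$. Thus the correct critical value, when finite, is about $\frac12n\log n$, whereas the chi-square value is about $n/2$. We also prove, without moment conditions, that no centrally symmetric distribution in general position permits a critical value of smaller order.

**2. Main results.** Let $m(Y,\theta)\in\mathbb R^k$ be an estimating function for $\theta_0$, let $n>k$, and put $X_i=m(Y_i,\theta_0)$. Let $R(\theta)$ be the empirical likelihood ratio of Owen (2001), equal to zero if no weights are feasible. Put $l(\theta)=-2\log R(\theta)$ and $\mathcal C_r=\{\theta:l(\theta)<r\}$ for $r\le\infty$. If $\rho(w)$ is the ratio of the geometric mean to the arithmetic mean of $w_1,\ldots,w_n$, then

$$e^{-l(\theta_0)/n}=\max\Big\{\rho(w)^2:\ w\ge0,\ w\ne0,\ \sum w_iX_i=0\Big\}.\tag{2.1}$$

Throughout, $Z$ is standard normal, $\gamma=\exp(E\log|Z|)$, and $\mathrm{GM}_B(z)$ is the geometric mean of $|z_i|$, $i\in B$. Vectors in $\mathbb R^p$ are in *general position* if any $p$ of them are linearly independent.

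We begin with a correspondence between signs and subsets. Let $x_1,\ldots,x_N$ be in general position in $\mathbb R^p$, where $N>p$. Either let $x_0=0$ (the *central case*), or let $x_0,\ldots,x_N$ be in general position (the *affine case*). Put

$$\mathcal A=\Big\{z\in\mathbb R^N:x_0+\sum z_ix_i=0\Big\},\qquad W=\Big\{z\in\mathbb R^N:\sum z_ix_i=0\Big\}.$$

For $B\subset\{1,\ldots,N\}$, write $F$ for its complement and $D=|F|-p$. Call $B$ *admissible* if $D\ge1$ in the central case, or $D\ge0$ in the affine case. For such $B$, let $P_B$ be the orthogonal projection onto $\{z\in W:z_B=0\}$, with diagonal entries $h_i(B)$. These sum to $D$, and they are positive on $F$ if $D\ge1$.

Given $g\in\mathbb R^N$, let $v=v(B)$ be the point of $\{z\in\mathcal A:z_B=0\}$ nearest to $g$. Since the $x_i$ with $i\in F$ span $\mathbb R^p$, there is a unique $\nu=\nu(B)$ supported on $B$ with

$$v-g-\nu\perp W.\tag{2.2}$$

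For $i\in B$, applying $P_{B-i}$ to (2.2) gives $v(B)-v(B-i)=\nu_i(B)P_{B-i}e_i$. Hence

$$\nu_i(B)=-v_i(B-i)/h_i(B-i).\tag{2.3}$$

For almost every $g$, therefore, no coordinate of $v+\nu$ vanishes. Let $\varepsilon(B)$ be the sign vector of $v+\nu$, and let $O_\varepsilon$ be the closed orthant with signs $\varepsilon$.

LEMMA 1. *For almost every $g$, the map $B\mapsto\varepsilon(B)$ is one-to-one on admissible sets. In the affine case, its range consists of the $\varepsilon$ for which the interior of $O_\varepsilon$ meets $\mathcal A$. In the central case, its range contains every $\varepsilon$ for which $g\cdot z>0$ for some $z\in W\cap O_\varepsilon$.*

PROOF. For $z\in\mathcal A$, (2.2) gives

$$|z-g|^2=|v-g|^2+|z-v|^2+2\nu\cdot z.\tag{2.4}$$

The map $z\mapsto z_B$ sends $W$ onto $\mathbb R^B$. Thus $v(B)$ is the point of $\mathcal A\cap O_\varepsilon$ nearest to $g$ exactly when $\varepsilon=\varepsilon(B)$, and the interior of that orthant meets $\mathcal A$. The zero set of $v(B)$ is $B$, so the map is one-to-one.

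Conversely, the nearest point of a nonempty $\mathcal A\cap O_\varepsilon$ has an admissible zero set $B$ by general position, unless we are in the central case and the point is zero. That exception is excluded if $g\cdot z>0$ somewhere in the cone. The nearest point is then $v(B)$. $\square$

Extend the map to a bijection from all subsets onto all sign vectors. If $\varepsilon$ is uniform and independent of $(x,g)$, then its preimage $B$ is a uniform random subset, also independent of $(x,g)$. We call this the *sign coupling*.

THEOREM 1. *Suppose that $X_1,\ldots,X_n$ are almost surely in general position, and that their joint distribution is unchanged when any $X_i$ is replaced by $-X_i$. There is an absolute constant $C$ such that, whenever $0<\delta\le1/10$ and $\delta\ge1-2k/n$,*

$$P\Big\{l(\theta_0)\le\frac n2\log\frac1{\delta\log(1/\delta)}-Cn\Big\}\le6e^{-\delta^2n/4}.\tag{2.5}$$

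PROOF. We may assume $\delta^2n\ge1$. By conditioning, we may take $X_i=\varepsilon_ix_i$ with fixed $x_i$ and uniform signs. Put $a=\delta\log(1/\delta)$ and $\beta=c_0\delta^2/\log(1/\delta)$. Choose the absolute constant $c_0\le1$ so small that $(e/\beta)^{\beta n}\le e^{\delta^2n/4}$. This bounds the number of sets $I\subset\{1,\ldots,n\}$ with $|I|\le\beta n$.

For each such $I$, let $\bar x_i$, $i\notin I$, be the projection of $x_i$ orthogonal to the vectors indexed by $I$. These $N=n-|I|$ vectors are in general position in dimension $p=k-|I|\ge n/3$. Let $E_I$ be the event that some $w\in(0,1/\beta]^N$ satisfies

$$\sum w_i\varepsilon_i\bar x_i=0,\qquad\sum w_i\le n,\qquad\sum\log w_i\ge\frac n4\log a+\Big(\frac C2-1\Big)n.\tag{2.6}$$

Scale the empirical likelihood weights to have sum $n$, and let $I$ index those exceeding $1/\beta$. This shows that the event in (2.5) lies in $\bigcup E_I$. It suffices to prove $P(E_I)\le6e^{-\delta^2n/2}$.

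Use the central sign coupling for the $\bar x_i$, with $g$ standard normal. On $E_I$, choose $w$ as a function of $\varepsilon$. With conditional probability $1/2$ we have $\sum g_i\varepsilon_iw_i>0$. In that case $B$ is admissible, and (2.2) gives

$$\sum_Bw_i|\nu_i|\le\sum_Fw_i|v_i|.\tag{2.7}$$

With $u=2\sqrt{\log(1/\delta)}$, consider the conditions

(i) $|B|\ge N/2-\delta n$;

(ii) $\sum(|v_i|-u)_+^2\le4\delta^2n$;

(iii) $\mathrm{GM}_B(\nu)\ge c_1\delta^{-1/2}$.

Under (ii), the right side of (2.7) is at most $un+2\delta n/\sqrt\beta$. Under all three conditions, the arithmetic–geometric mean inequality gives $\mathrm{GM}_B(w)\le C_1\sqrt a$. Since $|B|\ge n/2-2\delta n$ and $\sum_F\log w_i\le n$, this contradicts (2.6) when $C$ is large. So $P(E_I)$ is at most twice the probability that $B$ is admissible and some condition fails.

Condition (i) fails with probability at most $e^{-2\delta^2n}$. Given $B$, we have $v=P_Bg$. The square root of the sum in (ii) is 1-Lipschitz in $g$, with mean at most $\sqrt n\,e^{-u^2/4}=\delta\sqrt n$. Thus (ii) fails with probability at most $e^{-\delta^2n/2}$.

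For (iii), condition on an admissible value of $|B|$ satisfying (i), so that $D\le2\delta n$. Draw $i_1,\ldots,i_q$ without replacement from $B$, where $q=\lceil\delta n\rceil$, and put $B_s=B\setminus\{i_1,\ldots,i_s\}$. Let $Q_B$ be the principal submatrix of $P_\emptyset$ on $B$. Then

$$\mathrm{Cov}(\nu_B)=Q_B^{-1},\qquad h_{i_s}(B_s)=\det Q_{B_{s-1}}/\det Q_{B_s}.$$

By Jacobi's identity for complementary minors, the conditional variance of $\nu_{i_s}(B)$ given $\nu_{i_1}(B),\ldots,\nu_{i_{s-1}}(B)$ is $1/h_{i_s}(B_s)$. A shift of $Z$ can only decrease $\mu=E|Z|^{-1/2}$. Jensen's inequality and successive conditioning therefore give

$$E\,\mathrm{GM}_B(\nu)^{-q/2}\le E\prod_s|\nu_{i_s}|^{-1/2}\le\mu^qE\prod_sh_{i_s}(B_s)^{1/4}\le\{\mu(12\delta)^{1/4}\}^q.$$

For the last step, reveal $B_q,B_{q-1},\ldots$ in order. Each $i_s$ is uniform outside $B_s$, so the conditional mean of $h_{i_s}(B_s)$ is at most $(D+q)/p\le12\delta$. By Markov's inequality, (iii) fails with probability at most $e^{-q}$ if $c_1$ is small. Adding the three failure probabilities completes the proof. $\square$

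To identify the limit law we use the following model.

CONDITION A. The $X_i$ are i.i.d. copies of $\xi AU$, where $A$ is a nonsingular $k\times k$ matrix. The scalar $\xi>0$ is independent of $U$ and has a fixed distribution with $E\xi^{-2}<\infty$ and $E|\log\xi|<\infty$. The components of $U$ are independent and symmetric, with variance one and densities bounded by $K$. For every convex 1-Lipschitz function $f$ of the array $(U_1,\ldots,U_n)$,

$$P\{|f-Ef|>u\}\le Ke^{-u^2/K}.\tag{2.8}$$

The constant $K$ does not depend on $n$.

Inequality (2.8) holds for uniformly bounded components, and for components that are uniformly Lipschitz functions of standard normal variables. The model includes the multivariate normal and $t$ distributions. Define

$$\kappa=\exp(-2E\log\xi)/(E\xi^{-1})^2\in(0,1].$$

We need four more lemmas. The first is an exact identity for the affine case. Fix $\sigma>0$, and let $z(B)$ minimize $\frac12|z-g|^2-\sigma\sum\log|z_i|$ over the part of $\mathcal A$ in the interior of $O_{\varepsilon(B)}$.

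LEMMA 2. *In the affine case, for almost every $g$ and each $i$,*

$$\prod_B|z_i(B)|=\prod_{B\not\ni i}|v_i(B)|\prod_{B\ni i}\frac{\sigma}{|\nu_i(B)|},$$

*where the products run over admissible sets.*

PROOF. Let $\mathcal Z$ be the finite set of points $z(B)$. Each of them satisfies

$$z-g-\sigma(1/z_1,\ldots,1/z_N)\perp W.\tag{2.9}$$

For admissible $B$, define the function $f_B(z)=\prod_{j\in B}z_j^{-1}$ on $\mathcal Z$. For any $z\in\mathcal Z$, the projection $P_B(z-v(B))$ equals $\sigma P_B(1/z)$. The remaining component of $z-v(B)$ is a linear function of $z_B$. Hence there are constants $a_{ij}(B)$ with

$$z_if_B=v_i(B)f_B+\sigma\sum_{j\notin B}(P_B)_{ij}f_{B+j}+\sum_{j\in B}a_{ij}(B)f_{B-j},$$

the middle sum being absent if $D=0$. The span of the $f_B$ contains 1 and is closed under multiplication by coordinates. It therefore contains every function on $\mathcal Z$. By Lemma 1 there are $|\mathcal Z|$ functions $f_B$, so they form a basis.

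Multiplication by $z_i$ has determinant $\prod_Bz_i(B)$. We compute this determinant in the new basis. Let $\mathcal I$ consist of the admissible sets containing $i$. Split the others into $\mathcal J$, where $D\ge1$, and $\mathcal L$, where $D=0$.

- For $B\in\mathcal I$, $z_if_B=f_{B-i}$, and $B\mapsto B-i$ is a bijection onto $\mathcal J$.
- For $B\in\mathcal L$, $z_if_B=v_i(B)f_B$ modulo functions indexed by $\mathcal J$.
- For $B\in\mathcal J$, $z_if_B=\sigma h_i(B)f_{B+i}$ modulo functions indexed by $\mathcal J\cup\mathcal L$.

The absolute determinant is thus $\prod_{\mathcal L}|v_i(B)|\prod_{\mathcal J}\sigma h_i(B)$. Now apply (2.3). $\square$

In the next three lemmas we assume Condition A. Let $p\le k$ with $p/n\to1/2$, and let $U_i^0$ consist of the first $p$ components of $U_i$. Define the convex set

$$T=\Big\{w\ge0:\ \sum w_iU_i^0=0,\ \sum w_i=\sqrt{n/\pi}\Big\}.$$

LEMMA 3. *There are $\eta_n\to0$ such that, with probability tending to one, $T$ has diameter at most $\eta_n$ and the following hold for every $w\in T$. The norm $|w|$ is within $\eta_n$ of one, and the empirical distribution of the coordinates of $\sqrt{n/2}\,w$ is within $\eta_n$ of the law of $Z_+$ in the Wasserstein distance $W_2$.*

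PROOF. We use Theorem I of Oymak and Tropp (2018). For closed subsets $S_n$ of the unit sphere in $\mathbb R^n$, put $d_n=E(\max_{S_n}g\cdot w)_+^2$, with $g$ standard normal. Suppose $\liminf d_n/n>0$ and $\liminf p/d_n>1$. Then, with probability tending to one, $S_n$ misses the kernel of a $p\times n$ matrix whose entries are independent, symmetric and standardized, with uniformly bounded fifth moments.

Fix a small $\eta>0$. Let $S_n$ consist of the nonnegative unit vectors whose scaled empirical distribution is at distance at least $\eta$ from the law of $Z_+$. It contains all nonnegative unit vectors supported on the first $\lfloor n/4\rfloor$ coordinates, so $\liminf d_n/n>0$. For a nonnegative unit vector $w$,

$$g\cdot w\le|g_+|\Big(1-\frac12\Big|w-\frac{g_+}{|g_+|}\Big|^2\Big).$$

The law of large numbers now gives $d_n\le(1-\eta^2/4)^2n/2+o(n)$. So $w/|w|\notin S_n$ for all $w\in T$, with probability tending to one.

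Since $\eta$ is arbitrary and $EZ_+=(2\pi)^{-1/2}$, both statements about $w$ follow. Midpoints of points of $T$ also have norm $1+o(1)$, so the parallelogram law bounds the diameter. $\square$

LEMMA 4. *Let $N\in\{n-1,n\}$, and let $x_1,\ldots,x_N,x_*$ be independent copies of $U_1^0$. Take $x_0=\sqrt\sigma\,x_*$ with $0\le\sigma\le1$, an independent standard normal $g$, and a deterministic admissible $B$.*

(a) *If $D\to\infty$, $D/n\to0$ and $\sigma=O(D/n)$, then with $h=D/|F|$, in probability,*

$$h^{-1/2}\mathrm{GM}_F(v)\to\gamma,\qquad h^{1/2}\mathrm{GM}_B(\nu)\to\gamma,\qquad|v|^2/D\to1,\qquad g\cdot v/D\to1.$$

(b) *If $\sigma>0$ and $i\in F$, then $E(\sigma/v_i^2)^{1/3}$ is at most $C(n\sigma/D)^{1/3}$ for $D\ge3$, and at most $Cn$ for $D\le2$.*

PROOF. Let $G$ be the inverse Gram matrix of the $p$ columns formed by $p+d-1$ of these rows. Then $G_{cc}^{-1}$ is the squared length of the projection of column $c$ onto an independent $d$-dimensional subspace. Rudelson and Vershynin (2015) proved that a $d$-dimensional projection of independent coordinates with densities bounded by $K$ has density at most $(CK)^d$. Hence $P\{dG_{cc}\ge u^{-2}\}\le(Cu)^d$. In particular,

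$$EG_{cc}^{1/3}\le C\quad(d\ge1),\qquad EG_{cc}\le C/d\quad(d\ge3).\tag{2.10}$$

As $d\to\infty$, Chebyshev's inequality gives $dG_{cc}\to1$ in probability, and the tail bound gives uniform integrability of every fixed power. For $c\ne c'$, the ratio $-G_{cc'}/\sqrt{G_{cc}G_{c'c'}}$ is the cosine of the angle between two independent columns projected onto a $(d+1)$-dimensional subspace. It tends to zero in probability. These limits are uniform in $c,c'$. Thus $(d/p)\operatorname{tr}G\to1$ in $L^1$ and $(d/p)^2E\operatorname{tr}G^2\to0$. For further independent rows $x,x'$, it follows that

$$(d/p)x^TGx\to1\ \text{ in }L^1,\qquad(d/p)x^TGx'\to0\ \text{ in }L^2.\tag{2.11}$$

Now form $G$ from the rows in $F$, and $G'$ from the rows in $F-i$. Given the rows, $v_F$ and $\nu_B$ are normal. The vector $v_F$ has means $-x_i^TGx_0$ and covariances $(P_B)_{ij}$, with

$$1/h_i(B)=1+x_i^TG'x_i,\qquad\sum_{i,j}(P_B)_{ij}^2=D.$$

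The squared norm of its mean is $x_0^TGx_0$, which has bounded expectation under (a). The vector $\nu_B$ has means $x_i^TGx_0$ and covariances $1_{\{i=j\}}+x_i^TGx_j$.

The last two limits in (a) follow at once. By (2.11) and exchangeability, any two coordinates of $h^{-1/2}v_F$, or of $h^{1/2}\nu_B$, converge to independent standard normals. Each such coordinate $Y$ has $E(Y^2+|Y|^{-1/2})\le C$. For $\nu_i$ this uses that its conditional variance is $1/h_i(B-i)$, where $Eh_i(B-i)=(D+1)/(|F|+1)$. Both averages of $\log|Y|$ therefore converge to $\log\gamma$.

For (b) with $D\ge1$, we have $E|v_i|^{-2/3}\le CE(1+\operatorname{tr}G')^{1/3}$, and (2.10) applies. If $D=0$, then $|v_i|/\sqrt\sigma=|e\cdot x_*|/|e\cdot x_i|$, where $e$ is a unit normal to the other rows in $F$. Given $e$, the variable $e\cdot x_*$ has bounded density, and $e\cdot x_i$ is independent of it with variance one. $\square$

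For a compact set $S\subset\mathbb R^n$, let $\omega(S)=E\max_Sg\cdot w$ with $g$ standard normal. Define $\omega_R(S)$ in the same way with independent uniform signs.

LEMMA 5. *Let $\Gamma$ be the $n\times j$ matrix formed by $j\ge\sqrt n$ components of the $U_i$. Let $S=S_n$ be deterministic nonempty compact convex sets with diameter tending to zero, $|w|\to1$ on $S$, and $\omega(S)=O(\sqrt j)$.*

(a) *If $\limsup\omega(S)/\sqrt j<1$, then $P\{0\in\Gamma^TS\}\to0$.*

(b) *If $\liminf\omega(S)/\sqrt j>1$ and $\liminf\omega_R(S)/\sqrt j>0$, then $P\{0\in\Gamma^TS\}\to1$.*

PROOF. Fix $w^0\in S$ and put $a=\Gamma^Tw^0$. Its coordinates are independent and sub-Gaussian, so $|a|/\sqrt j\to1$ in probability and $\|a\|_\infty=O_P(\sqrt{\log j})$. The support function of $\Gamma^TS$ is $a\cdot\lambda+H(\lambda)$, where

$$H(\lambda)=\max_{w\in S}(w-w^0)\cdot\Gamma\lambda.$$

Write $\bar H=EH$. The coordinates of $\Gamma\lambda$ are i.i.d., symmetric and sub-Gaussian. Jensen's inequality and the comparison principle [Ledoux and Talagrand (1991), Section 4.2] give

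$$c|\lambda|\omega_R(S)\le\bar H(\lambda)\le C|\lambda|\omega(S).$$

Apply (2.8) on an $\eta$-net of the unit ball with at most $(3/\eta)^j$ points. For fixed $\eta$, the union bound gives $|H-\bar H|\le\eta\sqrt j$ on the net with probability tending to one, because the Lipschitz constant in $\Gamma$ is at most the diameter of $S$. Both functions are nonnegative and sublinear in $\lambda$. Passing from the net to the ball and letting $\eta\to0$ yields

$$\sup_{|\lambda|\le1}|H(\lambda)-\bar H(\lambda)|=o_P(\sqrt j).\tag{2.12}$$

Bobkov (2018) proved that a sum of independent centered $\zeta_i$ with total variance one is within $C_q(\sum E|\zeta_i|^{q+2})^{1/q}$ of $Z$ in the distance $W_q$. Take $q=16$, $|\lambda|=1$ and $\|\lambda\|_\infty\le j^{-1/4}$. Coupling quantiles gives a standard normal vector $g$ such that $\Gamma\lambda-g$ has independent symmetric coordinates and

$$E\|\Gamma\lambda-g\|_\infty\le Cn^{1/16}j^{-1/4}\to0.$$

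By the contraction principle, uniformly over such $\lambda$,

$$\bar H(\lambda)=\omega(S)+o(\sqrt j).\tag{2.13}$$

For (a), relations (2.12) and (2.13) show that the support function is negative at $\lambda=-a/|a|$ with probability tending to one.

For (b), we have $\bar H\ge c'\sqrt j$ on the unit sphere. Split a unit vector as $\lambda'+\lambda''$, where $\lambda''$ holds the entries exceeding $j^{-1/3}$ in absolute value. Then $|a\cdot\lambda''|\le j^{1/3}\|a\|_\infty$, and $\bar H(\lambda)\ge\bar H(\lambda')$ by Jensen's inequality. Uniformly in $\lambda$, the support function is therefore at least

$$\max\{c'\sqrt j,\bar H(\lambda')\}-|\lambda'|\sqrt j-o_P(\sqrt j).$$

This is positive when $|\lambda'|\le c'/2$. Otherwise it is positive by (2.13) applied to $\lambda'/|\lambda'|$. Hence the convex set $\Gamma^TS$ contains zero. $\square$

THEOREM 2. *Suppose that Condition A holds and $k/n\to1/2$.*

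(a) *If $(n-2k)/\sqrt n\to t\in\mathbb R$, then $\sqrt n\,e^{-l(\theta_0)/n}\to\pi\kappa(t+Z)_+$ in distribution, and*

$$\sup_{0<r\le\infty}\Big|P(\theta_0\in\mathcal C_r)-\Phi\Big(\frac{n-2k}{\sqrt n}-\frac{\sqrt n\,e^{-r/n}}{\pi\kappa}\Big)\Big|\to0.\tag{2.14}$$

(b) *If $(n-2k)/\sqrt n\to\infty$, then*

$$l(\theta_0)=n\log\frac1{\pi\kappa(1-2k/n)}+o_P(n).$$

PROOF. The matrix $A$ does not affect (2.1). The factors $\xi_i$ replace each feasible $w_i$ by $w_i/\xi_i$. Apply Lemma 3 with $p=k$, and compare every $w\in T$ with one point of $T$ chosen independently of the $\xi_i$. This gives

$$\sum w_i/\xi_i=\sqrt{n/\pi}\,E\xi^{-1}+o_P(\sqrt n)$$

uniformly on $T$. So the $\xi_i$ multiply (2.1) by $\kappa+o_P(1)$, and we may assume $X_i=U_i$.

Put $\Lambda=|n-2k|+\sqrt n$ and $V=ne^{-l(\theta_0)/n}/(2\pi)$. Let $D^*$ have the law of $\mathrm{Bin}(n,1/2)-k$. We will show that, for fixed $s_0,\eta>0$ and $s=s_0\Lambda$,

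$$P\{D^*\ge s+\eta\Lambda\}-o(1)\le P\{V\ge s\}\le P\{D^*\ge s-\eta\Lambda\}+o(1).\tag{2.15}$$

This implies the limit law in (a), and it implies (b). Wendel's formula gives $P\{V>0\}=b(k,n)\to\Phi(t)$ in case (a). Relation (2.14) then follows by monotonicity.

*Step 1: splitting the equations.* Fix a large $M$, and put $j=\lceil M\Lambda\rceil$ and $p=k-j$. Form $T$ from the first $p$ components and $\Gamma$ from the last $j$. They are independent. The set

$$T_s=\{w\in T:\rho(w)^2\ge2\pi s/n\}$$

is convex, and $V\ge s$ exactly when $0\in\Gamma^TT_s$. We work on the event of Lemma 3, and let $n\to\infty$ before $M\to\infty$.

Write $U_i^0=\varepsilon_ix_i$ and use the sign coupling. The vector $\tilde g=(\varepsilon_ig_i)$ has the law of $g$ and is independent of the $U_i^0$. By the Poincaré inequality, $\max_{T_s}\tilde g\cdot w$ differs from its conditional mean by $O_P(1)$ when $T_s$ is nonempty. The same holds for $T$.

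For $N=n$, the variable $D-j$ has the law of $D^*$. For $N=n-1$, it can be coupled with $D^*$ to within one. The event $\Omega=\{|D-j|\le\sqrt M\Lambda\}$ thus has probability at least $1-2/M$. On it, $D=j\{1+O(M^{-1/2})\}$, and Lemma 4(a) applies conditionally on $B$. Also $|B|=n/2+O_P(\sqrt n)$.

*Step 2: the upper bound.* Use the central case with $N=n$ and normal $g$. By (2.2), every $w\in T$ satisfies

$$\tilde g\cdot w\le|v||w|-\sum_B|\nu_i|w_i.\tag{2.16}$$

Put $\hat w=\sqrt{n/2}\,w$. For any fixed $c>0$, Lemma 3 gives, uniformly on $T$,

$$\frac1n\sum_F\log\hat w_i\le\frac{|F|}n\log c+\frac1n\sum_{i=1}^n\log\max\Big(\frac{\hat w_i}c,1\Big)=\frac12E\log\max(|Z|,c)+o_P(1).$$

Letting $c\to0$ bounds the left side by $\frac12\log\gamma+o_P(1)$. On $T_s$, the squared geometric mean of $\hat w$ is at least $s/n$. Since $\log(s/n)=O(\log n)$, it follows that

$$\mathrm{GM}_B(\hat w)\ge\{1-o_P(1)\}\frac s{n\gamma}.$$

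Now (2.16), Lemma 4(a) and the arithmetic–geometric mean inequality give

$$\omega(T_s)\le\sqrt D-\frac s{2\sqrt D}+o_P(\sqrt\Lambda).$$

If $\Omega$ holds, $D-j\le s-\eta\Lambda$ and $M$ is large, the right side is at most $\sqrt j\{1-\eta/(5M)+o_P(1)\}$. Lemma 5(a), applied conditionally on $T$, proves the upper bound in (2.15) with an additional error $2/M$.

Inequality (2.16) also gives $\omega(T)\le2\sqrt j$ with probability at least $1-2/M-o(1)$. With the same probability, $\omega_R(T)\ge\sqrt j/2$. To see this, repeat the coupling with $g$ uniform on $[-1,1]^n$. Then $g\cdot v=|v|^2=D/3+o_P(D)$, and a multiple of $(|v_i|)$ belongs to $T$. The contraction principle passes from this $g$ to uniform signs.

*Step 3: the lower bound.* Put $s'=s+\eta\Lambda/2$ and $\sigma=s'/n$. Use the affine case with $N=n-1$, $x_0=\sqrt\sigma\,U_n^0$ and normal $g$. Give $\tilde g$ an independent normal $n$th coordinate. For admissible $B$, let $z=z(B)$ and define

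$$J=\sum_F\log\Big(1+\frac{|z_i-v_i|}{|v_i|}\Big),\qquad\Delta=\sum_F\log\frac{z_i}{v_i}+\sum_B\log\frac{z_i\nu_i}\sigma.$$

Set $J=\Delta=0$ for other $B$. Subtracting (2.2) from (2.9) and taking the inner product with $z-v$ gives

$$|z-v|^2+\nu\cdot z+\sigma\sum_Fv_i/z_i=N\sigma.$$

Every term is nonnegative. Using $u\ge1+\log u$, we obtain

$$|z-v|^2\le N\sigma,\qquad|z-v|^2+\nu\cdot z\le\sigma(|B|+J),\qquad\Delta\le2J.\tag{2.17}$$

By Lemma 2, the sum of $\Delta$ over all $B$ is zero. Hence $E|\Delta|\le4EJ$.

The bound $\log(1+u)\le\sqrt u$ and Hölder's inequality give

$$J\le N^{1/4}\Big\{\sum_F(\sigma/v_i^2)^{1/3}\Big\}^{3/4}.$$

By Lemma 4(b), $E(J\mid B)\le Cn(\Lambda/D)^{1/4}$ for $D\ge3$. For $0\le D\le2$, use instead $J\le\sum_F\log(1+\sqrt{N\sigma}/|v_i|)$. Lemma 4(b) and Jensen's inequality then give $E(J\mid B)\le Cn\log n$.

Each value of $D$ has probability $O(n^{-1/2})$, so $E(D^{-1/2};D\ge1)\le Cn^{-1/4}$. Also $P\{D<j/2\}\le Cn/j^2$. Splitting at $j/2$ and using the Cauchy–Schwarz inequality yields

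$$EJ\le CnM^{-1/4}+o(n).$$

Therefore, outside an event of probability $CM^{-1/8}+o(1)$, the event $\Omega$ holds and both $J$ and $|\Delta|$ are at most $nM^{-1/8}$. We work on this event.

Let $w=(|z_1|,\ldots,|z_{n-1}|,\sqrt\sigma)$. Then $\sum w_iU_i^0=0$, so a multiple $w^*$ of $w$ lies in $T$. By the definition of $\Delta$ and Lemma 4(a), the squared geometric mean of $w$ is

$$(2\sigma D/n)\{1+O(M^{-1/8})+o_P(1)\}.$$

By Lemma 3 and (2.17), its squared arithmetic mean is

$$\{1+o(1)\}\frac{|w|^2}{\pi n}=\frac D{\pi n}\{1+O(M^{-1/2})+o_P(1)\}.$$

For large $M$ it follows that $w^*\in T_{s+\eta\Lambda/4}$, except with probability $o(1)$. By (2.4) and (2.17),

$$2\tilde g\cdot w-|w|^2\ge D-2\sigma(|B|+J)-o_P(\Lambda)\ge D-s'(1+2M^{-1/8})-o_P(\Lambda).$$

Suppose that $D-j\ge s+\eta\Lambda-1$. The last expression is then at least $j+\eta\Lambda/4-o_P(\Lambda)$. Since $(\tilde g\cdot w)^2/|w|^2\ge2\tilde g\cdot w-|w|^2$ and $\tilde g\cdot w>0$, we get

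$$\omega(T_s)\ge\sqrt j\{1+\eta/(10M)-o_P(1)\}.$$

Finally, $T_s$ contains $(1-c)w^*+cT$ for some $c>0$ depending only on $s_0$ and $\eta$. So $\omega_R(T_s)\ge c\,\omega_R(T)$. Together with the last paragraph of Step 2, this verifies the hypotheses of Lemma 5(b). The lower bound in (2.15) follows with an additional error $CM^{-1/8}$. Letting $M\to\infty$ completes the proof. $\square$

Theorem 2 gives a calibration. For $0<\alpha<1$, let $q$ be the largest integer with $P\{\mathrm{Bin}(n-1,1/2)\ge q\}\ge1-\alpha$. Define

$$r_\alpha=n\log\frac n{2\pi\kappa(q-k+1)_+}.\tag{2.18}$$

COROLLARY. *For all $n>k$, the value $r_\alpha$ is finite if and only if $b(k,n)\ge1-\alpha$. If Condition A holds and $n-2k=O(\sqrt n)$, then*

$$P(\theta_0\in\mathcal C_{r_\alpha})=\min\{1-\alpha,\ b(k,n)\}+o(1).$$

PROOF. Both conditions in the first statement say that $k\le q$. If $r_\alpha=\infty$, the coverage is $b(k,n)$. Otherwise, pass to subsequences along which $(n-2k)/\sqrt n$ converges, and substitute $2q=n-\Phi^{-1}(1-\alpha)\sqrt n+o(\sqrt n)$ into (2.14). $\square$

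**3. Concluding remarks.** Checking that $b(k,n)$ exceeds the nominal level does not protect the usual calibrations. Under the assumptions of Theorem 1, for each $C'$ there is a $\delta>0$ such that every critical value $r\le C'n$ has exponentially small coverage once $k/n\ge(1-\delta)/2$. This includes ratios at which $b(k,n)\to1$. It applies to the chi-square value multiplied by any bounded factor. The observations need not be identically distributed, so it covers regression with a fixed design in general position and independent continuous symmetric errors.

Table 1 illustrates the size of (2.18). Its entries are evaluations of the formulas, and we have not proved a rate for the corollary.

TABLE 1
*Bounds and critical values for $n=400$, $\alpha=0.05$, $\kappa=1$*

| $k$ | 170 | 175 | 180 | 190 |
|---|---|---|---|---|
| $b(k,n)$ | 0.999 | 0.994 | 0.977 | 0.842 |
| chi-square value | 201 | 207 | 212 | 223 |
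| $r_\alpha$ | 606 | 783 | 1107 | $\infty$ |

In Theorem 2 the component distributions disappear from the limit, and only $\kappa$ remains. It equals one when there is no scale mixing, and otherwise it must be supplied in (2.18). The theorem also holds with $\kappa=1$ for Tsao's extremal example, the uniform distribution on the sphere, because the lengths of $n$ standard normal vectors are uniformly $\sqrt k\{1+o_P(1)\}$.

Several questions remain. When $n-2k=O(\sqrt n)$, Theorem 1 requires $r\ge(\frac14-o(1))n\log n$ for nonvanishing coverage, while Theorem 2 has the constant $\frac12$. We do not know the best constant over all symmetric distributions. Neither theorem treats asymmetric distributions. Part (b) of Theorem 2 does not describe the fluctuations of $l$, so the calibration is proved only for $n-2k=O(\sqrt n)$.

We close with the sources of the methods. Lemma 1 is a form of the partition theorem of Samelson, Thrall and Wesler (1958), and is related to the projection identity of Kabluchko (2023). Lemma 2 is a product formula of the kind studied by Varchenko (1995) for critical points on hyperplane arrangements, here with a quadratic term. Lemma 5 is a version of Gordon's (1988) escape theorem for sets of small diameter and nonnormal matrices. Goldstein, Nourdin and Peccati (2017) obtained normal transition profiles for cones cut by Gaussian matrices. Sur, Chen and Candès (2019) treated the likelihood ratio in logistic regression at fixed dimension ratios below $1/2$, and Hayakawa, Lyons and Oberhauser (2023) gave general bounds for the convex hull probability itself.

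## REFERENCES

*An improved dimensional growth rate for empirical likelihood* (2026). Preprint, arXiv:2612.22418.

Bobkov, S. G. (2018). Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. *Probab. Theory Related Fields* **170**.

Chen, S. X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**.

Goldstein, L., Nourdin, I. and Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. *Ann. Appl. Probab.* **27**.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* **1317**.

Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* **185**.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**.

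Kabluchko, Z. (2023). An identity for the coefficients of characteristic polynomials of hyperplane arrangements. *Discrete Comput. Geom.* **70**.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman and Hall/CRC.

Oymak, S. and Tropp, J. A. (2018). Universality laws for randomized dimension reduction, with applications. *Inf. Inference* **7**.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*

Samelson, H., Thrall, R. M. and Wesler, O. (1958). A partition theorem for Euclidean $n$-space. *Proc. Amer. Math. Soc.* **9**.

Sur, P., Chen, Y. and Candès, E. J. (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. *Probab. Theory Related Fields* **175**.

Tsao, M. (2004). Bounds on coverage probabilities of the empirical likelihood ratio confidence regions. *Ann. Statist.* **32**.

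Varchenko, A. (1995). Critical points of the product of powers of linear functions and families of bases of singular vectors. *Compositio Math.* **97**.

Wagner, U. and Welzl, E. (2001). A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* **26**.

Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* **11**.
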